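# A Fair Bet Against a Slowly Moving Clairvoyant: A Short Proof of the Optimal Dynamic Regret with Noisy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

This note revisits the dynamic regret of online convex optimization when the minimizers of the losses travel a total distance of at most $B_T$. Under noisy gradient feedback, Yang, Zhang, Jin and Yi (2016) proved a lower bound $C(\kappa)B_T^\kappa T^{1-\kappa}$ for every $\kappa\in(1/2,1)$, together with an upper bound $O(\sqrt{B_TT})$. We give a short, self-contained proof of their lower bound. The idea is to read each decision as a bet on the sign of the current gradient, so that the analysis reduces to one identity and Jensen's inequality. The proof covers every noise distribution they allow, and it also reaches the endpoint $\kappa=1/2$. We include the matching upper bound, and extend the lower bound to arbitrary compact convex domains and to smooth losses with interior minimizers.

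## 1. Introduction

In online convex optimization, a learner picks a point $w_t$ in a compact convex set $\Omega\subset\mathbb R^d$ at each round $t=1,\dots,T$. It then pays $f_t(w_t)$ and receives feedback about the convex loss $f_t:\mathbb R^d\to\mathbb R$. Let $\Omega_t^*$ be the set of minimizers of $f_t$ over $\Omega$. The **dynamic regret** is the learner's excess loss over a clairvoyant who always plays some $w_t^*\in\Omega_t^*$:
$$\sum_{t=1}^T\big(f_t(w_t)-f_t(w_t^*)\big).$$
How small it can be made depends on the **path variation**
$$V_T^p=\max_{\{w_t^*\in\Omega_t^*\}}\ \sum_{t=1}^{T-1}\|w_t^*-w_{t+1}^*\|_2 .$$

The central result of Yang et al. (2016) concerns losses with $V_T^p\le B_T$ whose gradients are observed in additive noise. Their Theorem 6 states that every policy has worst-case regret at least $C(\kappa)B_T^\kappa T^{1-\kappa}$ for each $\kappa\in(1/2,1)$. Their Theorem 7 states that online gradient descent (OGD) has regret $O(\sqrt{B_TT})$. The lower bound is the difficult half, and it is the theorem whose proof we simplify. Table 1 places the result among earlier ones.

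**Table 1.** Lower bounds on dynamic regret under a path budget $B_T$.

| | Budget constrains | Feedback | Lower bound |
|---|---|---|---|
| Yang et al. (2016) | the minimizers | any noise obeying Assumption 1 | $C(\kappa)B_T^\kappa T^{1-\kappa}$, $\kappa>1/2$ |
| Zhang et al. (2018) | a general comparator | full information | $\Omega(\sqrt{B_TT})$ |
| Aggarwal (2026), finite variance | the minimizers | a specially designed oracle | $\Omega(\sqrt{B_TT})$ |
| This note | the minimizers | any noise obeying Assumption 1 | $\Omega(\sqrt{B_TT})$ |

The note makes two contributions.

- We prove the lower bound of Yang et al. from a cancellation of densities and Jensen's inequality. One family of losses and one constant serve all $\kappa\in[1/2,1]$.
- We show that the same argument works on every compact convex domain. It also works for smooth losses with vanishing gradients, for which true gradients would give regret $O(B_T)$.

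The original proof builds two convex functions of three pieces each, and balances their exponent, the distance between their minimizers and a batch length. It then calls on two lemmas of Besbes et al. (2015). One bounds the Kullback–Leibler (KL) divergence of adaptively collected observations, and the other bounds the error of a hypothesis test. From this scheme we keep only the batches with independent random signs.

The closest later work is Aggarwal (2026, Theorem 6.3). It also attaches a random direction to each batch, and it obtains the exponent $1/2$. Its oracle is designed so that, with probability at least $1/2$, it reveals nothing about the sign during an entire batch. As that paper notes, this oracle need not satisfy the noise condition of Yang et al., so the result does not give their theorem, in which the noise distribution is prescribed. The bound of Zhang et al. (2018) does not give it either, because its budget constrains a comparator sequence and leaves $V_T^p$ uncontrolled.

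Our ingredients are classical. Hiding a small slope in noise is the usual source of lower bounds in stochastic optimization (Nemirovski & Yudin, 1983; Raginsky & Rakhlin, 2011; Agarwal et al., 2012). Comparison with a signal-free environment is familiar from bandit lower bounds (Auer et al., 2002). The customary analysis of such instances reduces regret to a testing or total variation problem and then applies an inequality of Pinsker or Fano type. That route would also work for our instance, but both steps can be skipped. We use instead the observation that the expected logarithmic return of a fair bet is limited by the bettor's information (Kelly, 1956; Barron & Cover, 1988). This is the easy direction of the variational formula of Donsker & Varadhan (1975), and we derive the case we need within the proof.

## 2. Tight Dynamic Regret with Noisy Gradient

We first fix the model and prove the lower bound. We then recall why OGD matches it.

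### 2.1. The Model and the Lower Bound

Let $\mathcal V_p$ be the set of loss sequences with $V_T^p\le B_T$. After round $t$ the learner observes
$$y_t=g_t+\epsilon_t,\qquad g_t\in\partial f_t(w_t).$$
A policy $\pi$ is a sequence of measurable maps with $w_t=\pi_t(y_1,\dots,y_{t-1},U)\in\Omega$, where the random seed $U$ is independent of the noise. Its worst-case regret over $\mathcal V\subset\mathcal V_p$ is
$$\mathcal R^\pi(\mathcal V,T)=\sup_{\{f_1,\dots,f_T\}\in\mathcal V}\ \mathrm E\sum_{t=1}^T\big(f_t(w_t)-f_t(w_t^*)\big).$$
We use the noise model of Yang et al. (2016, Assumption 5).

**Assumption 1.** The vectors $\epsilon_t$ are i.i.d. with a law $P$ such that

- (a) $\mathrm E\,\epsilon_t=0$ and $\mathrm E\|\epsilon_t\|_2^2\le\lambda^2$;
- (b) $\int\ln\frac{dP(y)}{dP(y+a)}\,dP(y)\le\tilde C\|a\|_2^2$ for some $\tilde C>0$ and all $a\in\mathbb R^d$.

Condition (b) means that $P$ has a positive density $p$ with
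$$\mathrm E\ln\frac{p(\epsilon_t)}{p(\epsilon_t+a)}\le\tilde C\|a\|_2^2 .\tag{1}$$
Appendix A records this routine rewording.

**Theorem 2 (lower bound).** *Let $\Omega=[-\frac12,\frac12]$, let the noise satisfy Assumption 1(b), and put $c=\min\{1,1/(8\sqrt{\tilde C})\}$. For any $1\le B_T\le T$, there is a set $\mathcal V_p'\subset\mathcal V_p$ of sequences of $1$-Lipschitz losses such that every policy $\pi$ satisfies*
$$\mathcal R^\pi(\mathcal V_p',T)\ \ge\ \frac c4\sqrt{B_TT}.$$

**Remark:** Since $B_T\le T$, we have $\sqrt{B_TT}\ge B_T^\kappa T^{1-\kappa}$ for all $\kappa\ge1/2$. Theorem 6 of Yang et al. therefore follows, on the domain they use, with $C(\kappa)=c/4$. Their constant is of order $2\kappa-1$ as $\kappa\to1/2$. For large $T/B_T$, even the best $\kappa$ in their bound loses a factor $\ln(T/B_T)$, which Theorem 2 removes.

*Proof.* Let $n=\lceil T/B_T\rceil\le 2T/B_T$ and $\alpha=c\sqrt{B_T/T}\le1$, so that $\tilde Cn\alpha^2\le\frac1{32}$. Split the rounds into consecutive batches of length $n$, the last possibly shorter. Give each batch an independent uniform sign, write $s_t\in\{-1,1\}$ for the sign of the batch containing $t$, and set
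$$f_t(w)=\alpha\big(\tfrac12-s_tw\big).$$
Let $\mathcal V_p'$ be the set of all these sequences. The minimum of $f_t$ over $\Omega$ is $0$, attained only at $s_t/2$. Hence $V_T^p\le\lceil T/n\rceil-1\le B_T$. The feedback is $y_t=\epsilon_t-\alpha s_t$, whatever the learner plays.

Fix a round $t$, let $\mathcal T$ be its batch, and put $Z=\prod_{\tau\in\mathcal T}p(y_\tau)/p(\epsilon_\tau)$. Given $U$ and the signs, the feedback has density $\prod_{\tau=1}^Tp(y_\tau+\alpha s_\tau)$. Multiplying this density by $Z$ gives the probability density
$$\prod_{\tau\in\mathcal T}p(y_\tau)\prod_{\tau\notin\mathcal T}p(y_\tau+\alpha s_\tau).$$
The sign $s_t$ appears neither in this density nor in the map $\pi_t$ that produces $w_t$. Averaging over $s_t=\pm1$ therefore gives
$$\mathrm E\big[Z\,(1+s_tw_t)\big]=1 .\tag{2}$$
By Jensen's inequality, $\mathrm E\ln[Z(1+s_tw_t)]\le0$. Also $x\le\frac15+\ln(1+x)$ on $[-\frac12,\frac12]$, since this holds at both endpoints and the logarithm is concave. Together with (1), these two facts give
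$$\mathrm E[s_tw_t]\ \le\ \tfrac15+\mathrm E\ln(1+s_tw_t)\ \le\ \tfrac15+\mathrm E\ln\tfrac1Z\ \le\ \tfrac15+\tilde Cn\alpha^2 .\tag{3}$$
The right side is less than $\frac14$, so $\mathrm Ef_t(w_t)\ge\alpha/4$ in every round. The regret averaged over the signs is thus at least $\alpha T/4=\frac c4\sqrt{B_TT}$, and so is its maximum over $\mathcal V_p'$. ∎

To interpret (2), think of $1+s_tw_t$ as the wealth of a gambler who starts with one unit and stakes $w_t$ on the sign $s_t$. The weight $Z$ erases the signal from the current batch, which makes the bet fair.

The choice of an interval is inessential. The following version is proved in Appendix B.

**Proposition 1.** *Let $\Omega\subset\mathbb R^d$ be compact and convex with diameter $D>0$, and let Assumption 1(b) hold. For any $G>0$ and $0<B_T\le DT$, there is a set $\mathcal V_p'\subset\mathcal V_p$ of sequences of $G$-Lipschitz losses such that every policy satisfies*
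$$\mathcal R^\pi(\mathcal V_p',T)\ge\min\left\{\frac{GDT}4,\ \frac1{32}\sqrt{\frac{DB_TT}{\tilde C}}\right\}.$$

### 2.2. Online Learning with Stochastic Gradient Feedback

For the upper bounds, let $r>0$ satisfy $\|w-w_t^*\|_2\le r$ for all $w\in\Omega$, all $t$ and all $w_t^*\in\Omega_t^*$. OGD starts from any $w_1\in\Omega$ and uses the Euclidean projection $\Pi_\Omega$ to update
$$w_{t+1}=\Pi_\Omega[w_t-\eta y_t].\tag{4}$$
The next statement is Theorem 7 of Yang et al. Its proof is the standard telescoping argument of Zinkevich (2003), which we include for completeness.

**Theorem 3 (upper bound).** *Let Assumption 1(a) hold, and let all subgradients of the losses on $\Omega$ have norm at most $G$. Then OGD with $\eta=\sqrt{\frac{r^2+2rB_T}{T(G^2+\lambda^2)}}$ satisfies*
$$\mathcal R^\pi(\mathcal V_p,T)\le\sqrt{(r^2+2rB_T)(G^2+\lambda^2)T}.$$

The proof uses a deterministic lemma, established in Appendix C.

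**Lemma 4.** *If $V_T^p\le B_T$, then for any vectors $y_t$ and any $w_t^*\in\Omega_t^*$, the iterates (4) satisfy*
$$\sum_{t=1}^Ty_t^\top(w_t-w_t^*)\le\frac{r^2+2rB_T}{2\eta}+\frac\eta2\sum_{t=1}^T\|y_t\|_2^2 .$$

*Proof of Theorem 3.* The noise $\epsilon_t$ is centered and independent of $(w_t,g_t)$. Hence $\mathrm E\|y_t\|_2^2\le G^2+\lambda^2$ and, by convexity,
$$\mathrm E[f_t(w_t)-f_t(w_t^*)]\le\mathrm E[y_t^\top(w_t-w_t^*)].$$
Take expectations in Lemma 4 and substitute $\eta$. ∎

**Remark:** Fix any noise distribution satisfying Assumption 1. Theorems 2 and 3 show that the minimax regret for $1$-Lipschitz losses on $[-\frac12,\frac12]$ is $\Theta(\sqrt{B_TT})$ throughout the range $1\le B_T\le T$.

## 3. Dynamic Regret with Smooth Losses

The losses in Theorem 2 are minimized on the boundary of $\Omega$, whereas those of Yang et al. have interior minimizers. We show here that our argument handles interior minimizers too, and then compare with true gradient feedback.

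### 3.1. A Lower Bound with Interior Minimizers

**Proposition 2.** *Let $\Omega=[-1,1]$, and let the noise, $c$ and $B_T$ be as in Theorem 2. There is a set $\mathcal V_p'\subset\mathcal V_p$ of sequences of $1$-smooth losses, with minimizers in $\{-\frac12,\frac12\}$, such that every policy satisfies $\mathcal R^\pi(\mathcal V_p',T)\ge\frac c{50}\sqrt{B_TT}$.*

*Proof.* Keep $n$, $\alpha$ and the signs from Theorem 2, and take $f_t(w)=\frac\alpha2(w-s_t/2)^2$. The minimizers are unchanged, so $V_T^p\le B_T$.

The feedback is $\alpha w_t+y_t'$, where $y_t'=\epsilon_t-\frac\alpha2s_t$. By induction, $w_t$ is a fixed measurable function of $y_1',\dots,y_{t-1}'$ and $U$. The same is true of its projection $\bar w_t$ onto $[-\frac12,\frac12]$. Thus (3) applies to $\bar w_t$ with $\alpha/2$ in place of $\alpha$, and gives $\mathrm E[s_t\bar w_t]\le\frac15+\frac1{128}$. It follows that
$$\mathrm Ef_t(w_t)\ \ge\ \mathrm Ef_t(\bar w_t)\ \ge\ \frac\alpha2\Big(\frac14-\mathrm E[s_t\bar w_t]\Big)\ \ge\ \frac\alpha{50}.$$
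Summing over $t$ proves the claim. ∎

### 3.2. Online Learning with True Gradient Feedback

**Theorem 5 (upper bound).** *Let each $f_t$ be convex and $L$-smooth on $\mathbb R^d$, with $\nabla f_t(w_t^*)=0$ for some $w_t^*\in\Omega_t^*$, and let $V_T^p\le B_T$. Then OGD with $y_t=\nabla f_t(w_t)$ and $0<\eta\le1/L$ has dynamic regret at most $(r^2+2rB_T)/(2\eta)$.*

*Proof.* We use a standard inequality for smooth convex functions (Nesterov, 2004, Theorem 2.1.5), derived as follows. Put $z=w_t^*+y_t/L$. Convexity at $w_t$ and smoothness at $w_t^*$ give
$$f_t(w_t)+y_t^\top(z-w_t)\le f_t(z)\le f_t(w_t^*)+\frac{\|y_t\|_2^2}{2L}.$$
Rearranging, $f_t(w_t)-f_t(w_t^*)\le y_t^\top(w_t-w_t^*)-\|y_t\|_2^2/(2L)$. Sum over $t$ and apply Lemma 4. The squared gradients have total coefficient $\frac\eta2-\frac1{2L}\le0$ and can be dropped. ∎

**Remark:** The choice $\eta=1/(2L)$ gives Theorem 3 of Yang et al. with half its constant. On the losses of Proposition 2, true gradients therefore allow regret $O(B_T)$, while every noise distribution satisfying Assumption 1 forces $\Omega(\sqrt{B_TT})$.

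## 4. Conclusions

We have derived the noisy-gradient lower bound of Yang et al. (2016) from the fair-bet identity (2) and Jensen's inequality. The argument keeps their noise model in full generality and matches the upper bound of OGD up to a factor independent of $B_T$ and $T$. Their additional upper bounds for two-point bandit feedback are separate results and are not treated here.

## References

Agarwal, A., Bartlett, P. L., Ravikumar, P., and Wainwright, M. J. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Transactions on Information Theory*, 58(5), 2012.

Aggarwal, V. Parameter-free dynamic regret under heavy-tailed noise. arXiv:2607.27073, 2026.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

Barron, A. R. and Cover, T. M. A bound on the financial value of information. *IEEE Transactions on Information Theory*, 34(5), 1988.

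Besbes, O., Gur, Y., and Zeevi, A. Non-stationary stochastic optimization. *Operations Research*, 63(5), 2015.

Donsker, M. D. and Varadhan, S. R. S. Asymptotic evaluation of certain Markov process expectations for large time, I. *Communications on Pure and Applied Mathematics*, 28(1), 1975.

Kelly, J. L., Jr. A new interpretation of information rate. *Bell System Technical Journal*, 35(4), 1956.

Nemirovski, A. S. and Yudin, D. B. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

Raginsky, M. and Rakhlin, A. Information-based complexity, feedback and dynamics in convex programming. *IEEE Transactions on Information Theory*, 57(10), 2011.

Yang, T., Zhang, L., Jin, R., and Yi, J. Tracking slowly moving clairvoyant: Optimal dynamic regret of online learning with true and noisy gradient. *ICML*, 2016. arXiv:1605.04638.

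Zhang, L., Lu, S., and Zhou, Z.-H. Adaptive online learning in dynamic environments. *NeurIPS*, 2018. arXiv:1810.10815.

Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A. The Density Form of Assumption 1(b)

Finiteness of the KL divergences in (b), for both $a$ and $-a$, implies that $P$ and all its translates have the same null sets. By Fubini's theorem, $\int P(A+a)\,da$ equals the Lebesgue measure of the Borel set $A$. Thus $P$ and Lebesgue measure have the same null sets. So $P$ has a density $p>0$, and (b) becomes (1).

The logarithm in (1) is integrable. Its negative part is at most $p(\epsilon_t+a)/p(\epsilon_t)$, which has mean $1$, and (1) then bounds the mean of its positive part.

## B. Proof of Proposition 1

Choose $v_+,v_-\in\Omega$ at distance $D$, and set
$$u=\frac{v_+-v_-}{D},\qquad x(w)=\frac{u^\top(w-v_-)}D-\frac12 .$$
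For $w\in\Omega$ we have $u^\top(w-v_-)\le\|w-v_-\|_2\le D$. Hence $x(w)\le\frac12$, with equality only at $v_+$. By symmetry, $x(w)\ge-\frac12$, with equality only at $v_-$.

Take $n=\lceil DT/B_T\rceil\le2DT/B_T$ and $\alpha=\min\{G,\frac18\sqrt{B_T/(\tilde CDT)}\}$, so that $\tilde Cn\alpha^2\le\frac1{32}$. With batches and signs as in Theorem 2, let
$$f_t(w)=\alpha D\big(\tfrac12-s_tx(w)\big).$$
These losses are $G$-Lipschitz, have minimum $0$ on $\Omega$, and satisfy $V_T^p\le D(\lceil T/n\rceil-1)\le B_T$.

The feedback is $y_t=\epsilon_t-\alpha s_tu$ with $\|u\|_2=1$. The derivation of (2) and (3) therefore applies with $x(w_t)$ in place of $w_t$. It gives $\mathrm Ef_t(w_t)\ge\alpha D/4$ for every $t$, and $\alpha DT/4$ is the stated bound. ∎

## C. Proof of Lemma 4

Set $w_{T+1}^*=w_T^*$, and write $a_t=\|w_t-w_t^*\|_2$ and $b_t=\|w_{t+1}-w_t^*\|_2$. Both are at most $r$. Nonexpansiveness of the projection and the triangle inequality give, respectively,
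$$b_t^2\le a_t^2-2\eta\,y_t^\top(w_t-w_t^*)+\eta^2\|y_t\|_2^2,$$
$$a_{t+1}^2-b_t^2=(a_{t+1}+b_t)(a_{t+1}-b_t)\le2r\|w_t^*-w_{t+1}^*\|_2 .$$
Add the two inequalities and sum over $t$. Using $a_1\le r$ and $a_{T+1}\ge0$, we obtain
$$2\eta\sum_{t=1}^Ty_t^\top(w_t-w_t^*)\le r^2+2rB_T+\eta^2\sum_{t=1}^T\|y_t\|_2^2 .$$
Dividing by $2\eta$ gives the lemma. ∎
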